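# Recovering Manifolds and Signals from Geometric Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric scattering transform assigns to a signal on a compact Riemannian manifold a sequence of numbers that is unchanged by isometries. We ask what these numbers determine when both the signal and the manifold are unknown. For a generic geometric wavelet, chosen once and independently of the data, we answer this question for all closed manifolds and all square-integrable signals. Apart from an unavoidable change of sign, two signals have the same coefficients exactly when they come from one function on a common metric quotient of the two manifolds that is compatible with heat flow. Up to that sign, a cascade of fixed wavelets therefore separates as much as all trained spectral networks together. It follows that any one nonconstant signal on a genus-zero surface determines the surface and the signal up to isometry, among genus-zero surfaces. In every dimension, one generic signal determines its manifold among all manifolds of the same dimension and volume.

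## 1 Introduction

An invariant representation of data has two jobs. It should identify inputs that differ by an irrelevant transformation, and it should keep other inputs apart. The first property can usually be read off from the construction. The second is harder to establish, because the operations that create invariance all discard information.

The scattering transform of Mallat (2012) creates invariance by alternating wavelet filters with absolute values and then averaging. Perlmutter, Wolf, and Hirn (2018) carried this construction to compact manifolds, using functions of the Laplace–Beltrami operator as filters. They asked for a representation that treats isometric signals and isometric manifolds as equivalent, is stable under deformations, and remains discriminative. Their theorems, and those of Perlmutter et al. (2020) and Chew et al. (2024), concern invariance and stability. The evidence in the last two papers for discriminative power, including the classification of manifolds, is experimental.

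The related uniqueness results known to us start from more information. Mallat and Waldspurger (2015) recover signals on the line from the moduli of their Cauchy wavelet transforms, before any averaging. A manifold is determined by its heat kernel embedding (Bérard et al., 1994) and by its heat semigroup together with the order structure of $L^2$ (Arendt et al., 2012). If the spectrum is simple, the heat kernel signature at every point determines the metric (Sun et al., 2009). The spectrum alone is insufficient (Sunada, 1985).

For graphs there is an exact theory of discriminative power. Message passing networks separate the same graphs as color refinement (Morris et al., 2019; Xu et al., 2019). The pairs they confuse are described by doubly stochastic intertwiners (Tinhofer, 1986) or by invariant $\sigma$-algebras (Grebík and Rocha, 2022). We borrow both descriptions. We also use the principle that Laplacian-invariant algebras of functions correspond to metric quotients. This is due to Mendes and Radeschi (2020) for spheres, and was extended to normal homogeneous spaces by Lin et al. (2025).

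In this paper, we determine exactly which pairs of a manifold and a signal have the same invariant scattering coefficients. The arguments for trained networks do not apply, since they rely on biases and on combining channels. A scattering path has one channel, no biases, and nonnegative filters that annihilate constants. Our main observation is that the locality of the Laplacian makes up for this. Away from the zero set of $v$, spectral filters applied to $|v|$ recover the spectral components of $v$, up to a common sign, and also produce constants. A single channel can therefore store and process many functions, with errors that are large but confined to sets of small measure.

Section 2 describes the obstructions to uniqueness. Section 3 gives our hypothesis on the filters and shows that generic geometric wavelets satisfy it. Section 4 proves that there are no further obstructions, and Section 5 uses this to recover the manifold. The results are qualitative and use all depths and scales. They cover low-pass filters that equal $e^{-\lambda}$ on any prescribed bounded interval, but not $e^{-\lambda}$ itself.

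### 1.1 Notation

Throughout, $\mathcal M$ and $\mathcal M'$ are smooth, compact, connected Riemannian manifolds without boundary. Their dimensions are positive and may differ. Signals are real. Integrals are taken against normalized volume, and we put $\bar f=\int f$ and $f^\dagger=2\bar f-f$. We write $r$ for geodesic distance, $L=-\Delta$, $P_t=e^{-tL}$, and $\pi_\lambda$ for the projection onto the eigenspace of $L$ with eigenvalue $\lambda$.

To compare two manifolds we work on $X=\mathcal M\sqcup\mathcal M'$, giving each component mass $1/2$. A function on $X$ is a pair $(u,u')$, and it is *balanced* if $\bar u=\bar u'$. Operators act on each component, and $\lambda_1$ is the least positive eigenvalue of $L$ on $X$. A *sign* is a measurable map $X\to\{\pm1\}$. Convergence in measure is metrized by $\|a\|_0=\int\min(1,|a|)$. All $\sigma$-algebras contain the null sets, and $L^0(\mathcal B)$ is the space of $\mathcal B$-measurable functions.

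## 2 Problem Setup

Let $\{h_\gamma\}_{\gamma\in\Gamma}$ be a countable family of bounded real functions on $[0,\infty)$ with $h_\gamma(0)=0$. For $f\in L^2(\mathcal M)$, put $U_\gamma f=|h_\gamma(L)f|$. The *invariant scattering coefficients* of $f$ are
$$
\overline Sf(\gamma_1,\dots,\gamma_m)=\int_{\mathcal M}U_{\gamma_m}\cdots U_{\gamma_1}f,\qquad m\ge0 .
$$
These are the means of the windowed coefficients of Perlmutter et al. (2018). Their index set does not depend on the manifold, so it makes sense to ask when $\overline Sf=\overline Sf'$ for $f\in L^2(\mathcal M)$ and $f'\in L^2(\mathcal M')$.

There are two evident obstructions to uniqueness. First, $\overline Sf^\dagger=\overline Sf$. Second, the coefficients do not change when $f$ is lifted to a finite cover or to a Riemannian product. The next definition generalizes the second obstruction. Recall that a *submetry* is a map that sends each closed ball onto the closed ball of the same radius about the image of its center.

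**Definition 1.** The pairs $(\mathcal M,f)$ and $(\mathcal M',f')$ have a *common quotient* if there are a compact metric space $Y$ and a map $\rho:X\to Y$ such that:

1. the restrictions of $\rho$ to $\mathcal M$ and $\mathcal M'$ are submetries onto $Y$;
2. $P_t(a\circ\rho)$ is constant on the fibers of $\rho$ for all $a\in C(Y)$ and $t>0$;
3. $(f,f')=a\circ\rho$ almost everywhere for some Borel function $a$.

This obstruction affects every architecture built from spectral filters. A *spectral network* starts with the channel $f$ and creates finitely many new channels. Each is either $\eta(L)u$, with $\eta$ bounded, or $\theta(u_1,\dots,u_k)$, with $\theta$ Lipschitz, where $u$ and the $u_i$ are earlier channels. The output is the mean of the last channel.

A *heat lattice* is a closed subspace of $L^2(X)$ that consists of balanced functions, contains $1$, and is preserved by $u\mapsto|u|$ and by every $P_t$. Like any closed sublattice containing $1$, it equals $L^2(\mathcal B)$ for some $\sigma$-algebra $\mathcal B$.

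**Proposition 2.1.** *The following are equivalent:*

*(a) $(\mathcal M,f)$ and $(\mathcal M',f')$ have a common quotient;*

*(b) $(f,f')$ belongs to a heat lattice;*

*(c) every spectral network has the same output on $f$ and $f'$.*

The proof is in Appendix A. Our problem is whether equality of the scattering coefficients alone forces these conditions, up to replacing $f'$ by $f'^\dagger$.

## 3 Rich Filter Banks

An *elementary wavelet* is a function
$$
\eta(\lambda)=\Big(\int_{\lambda/2}^{\lambda}\omega(s)\,\frac{ds}{s}\Big)^{1/2},\qquad \eta(0)=0,\tag{1}
$$
where $\omega\ge0$ is continuous and compactly supported in $(0,\infty)$.

**Definition 2.** The bank $\{h_\gamma\}$ is *rich* if, for every elementary wavelet $\eta$ and every $\epsilon>0$, there are $\gamma\in\Gamma$ and $c>0$ with $\sup_{\lambda\ge\epsilon}|c\,h_\gamma(\lambda)-\eta(\lambda)|<\epsilon$.

This condition does not refer to any manifold.

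### 3.1 Generic Geometric Wavelets

Let $\mathcal G$ be the set of nonincreasing Schwartz functions $g$ on $[0,\infty)$ with $g(0)=1$. It is a complete metric space in the Schwartz topology. The *geometric wavelets* of $g$ are
$$
h_j(\lambda)=\big[g(2^{j-1}\lambda)^2-g(2^j\lambda)^2\big]^{1/2},\qquad j\in\mathbb Z .\tag{2}
$$
They satisfy $\sum_jh_j(\lambda)^2=1$ for $\lambda>0$. As in Perlmutter et al. (2020), we do not normalize by eigenvalue multiplicities.

**Proposition 3.1.** *The bank (2) is rich for all $g$ in a dense $G_\delta$ subset of $\mathcal G$. For every $R$, it is rich for some $g\in\mathcal G$ that equals $e^{-\lambda}$ on $[0,R]$.*

*Proof.* We use the standard category argument for universal elements (see Grosse-Erdmann, 1999). Choose compactly supported $g_k\in\mathcal G$ that are uniformly dense among the continuous, nonincreasing, compactly supported functions equal to $1$ at $0$. Let $O_{k,n}$ be the set of $g\in\mathcal G$ such that
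$$
\sup_{\lambda\ge1/n}|c\,g(2^j\lambda)-g_k(\lambda)|<1/n\quad\text{for some } j\in\mathbb Z,\ c>0 .
$$
This set is open. If $g$ has compact support and $j$ is large, then $(1-\delta)g+\delta g_k(2^{-j}\cdot)\in O_{k,n}$ for all $\delta\in(0,1)$. Hence $O_{k,n}$ is dense.

The function (1) is obtained by applying (2), with $j=0$, to $(\int_\lambda^\infty\omega\,ds/s)^{1/2}$. So every $g\in\bigcap O_{k,n}$ gives a rich bank.

For the last assertion, note that the proof works equally well with $2^j\ge n^2$ required in the definition of $O_{k,n}$. Richness of the resulting $g$ then uses only its tail. Take a smooth, nonincreasing, compactly supported cutoff $\chi$ equal to $1$ on $[0,R]$, and replace $g$ by $\chi e^{-\lambda}+\delta(1-\chi)g$ with $\delta>0$ small. ∎

Some hypothesis on the wavelet is necessary. Suppose $g$ is constant near $0$ and compactly supported. For large $n$, no $h_j$ is nonzero at both $1$ and $n^2$. The signals $f_\alpha=\cos\theta+\cos(n\theta+\alpha)$ on the circle then all have the same coefficients. Yet a spectral network can compute $\int(\pi_1f_\alpha)^n\,\pi_{n^2}f_\alpha=2^{-n}\cos\alpha$.

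## 4 The Fibers of the Geometric Scattering Transform

**Theorem 4.1.** *Suppose the filter bank is rich. For all $\mathcal M$ and $\mathcal M'$, and all $f\in L^2(\mathcal M)$ and $f'\in L^2(\mathcal M')$, we have $\overline Sf=\overline Sf'$ if and only if $(\mathcal M,f)$ has a common quotient with $(\mathcal M',f')$ or with $(\mathcal M',f'^\dagger)$.*

The "if" direction follows from Proposition 2.1. For the converse, assume $\overline Sf=\overline Sf'$. The empty path gives $\bar f=\bar f'$. Put $F=(f-\bar f,\,f'-\bar f')$. If $F=0$ we take $Y$ to be a point, so assume $F\ne0$.

Let $\mathcal V$ be the set of nonzero functions on $X$ of the form
$$
v=\eta_m(L)\big|\cdots\big|\eta_2(L)|\eta_1(L)F|\big|\cdots\big|,\qquad m\ge1,
$$
with elementary wavelets $\eta_i$. By richness, each $\eta_i(L)$ is a norm limit of positive multiples of the operators $h_\gamma(L)$. Therefore
$$
|v|\text{ is balanced for every }v\in\mathcal V.\tag{3}
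$$
This is the only further use of the hypothesis.

Each $v\in\mathcal V$ is a finite sum of eigenfunctions with positive eigenvalues, and by (3) it is nonzero on both components. Such a sum is nonzero almost everywhere. Indeed, all its derivatives vanish almost everywhere on its zero set. So does each $\pi_\lambda v$, being a polynomial in $L$ applied to $v$, and nodal sets of eigenfunctions are null.

For $u\in L^2(X)$, let $K(u)$ be the cone of finite sums $\sum_{\lambda>0}c_\lambda\pi_\lambda u$ with $c_\lambda\ge0$, and let $\overline K(u)$ be its closure in measure. The following lemma is where locality enters.

**Lemma 4.2.** *If $v\in\mathcal V$, then $\overline K(|v|)$ contains $\operatorname{sgn}(v)w+c$ for all $w\in K(v)$ and $c\in\mathbb R$.*

*Proof.* Let $p$ be a polynomial that is nonnegative on $[\lambda_1,\infty)$. Then $p(L)P_t(|v|-\pi_0|v|)\in\overline K(|v|)$. The function $|v|$ is smooth off the zero set of $v$. Hence, as $t\to0$, these functions converge almost everywhere to
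$$
\operatorname{sgn}(v)\,p(L)v-p(0)\int_X|v|,
$$
where we used (3). By interpolation, a polynomial of the form $p_1^2+(\lambda-\lambda_1)p_2^2$ can take any nonnegative values at the finitely many eigenvalues occurring in $v$, together with any real value at $0$. ∎

We now formalize the idea that one channel can hold many functions.

**Definition 3.** A set $\mathcal S$ of measurable functions on $X$ is *storable* if, for all $a_1,\dots,a_k\in\mathcal S$ and $\epsilon>0$, there are $v\in\mathcal V$, a sign $\sigma$, and $w_1,\dots,w_k\in K(v)$ with $\|\sigma w_i-a_i\|_0<\epsilon$ for all $i$.

Storability is preserved by multiplication by a fixed sign, by passing to the closed convex cone generated by a set, and by limits in measure of finite tuples.

In (1), take $0\le\omega\le1/\log2$, with equality on the right on $[\lambda_1/2,n]$. This gives elementary wavelets $e_n$ with $0\le e_n\le1$ and $e_n=1$ on $[\lambda_1,n]$. Every finite subset of $K(u)$ lies in $K(e_n(L)u)$ for large $n$. Consequently $K(F)$ is storable, and so is $\overline K(|v|)$ for each $v\in\mathcal V$. Let $\mathcal B_v$ be the $\sigma$-algebra generated by $K(|v|)$.

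The proof of Theorem 4.1 rests on five more lemmas, which are proved in Appendices B–F. The first two show that a stored function can be moved into the channel without losing the others, and that this permits arbitrary pointwise operations.

**Lemma 4.3.** *Let $\{a_0,\dots,a_k\}$ be storable, with $a_0\neq0$ almost everywhere. For every $\epsilon>0$ there are $v\in\mathcal V$ and $b_i\in\overline K(|v|)$ such that*
$$
\big\||v|-|a_0|\big\|_0<\epsilon,\qquad\|b_i-\operatorname{sgn}(a_0)a_i\|_0<\epsilon\quad(0\le i\le k).
$$
*Consequently, if $\mathcal S$ is storable and $a\in\mathcal S$ is nonzero almost everywhere, then $\operatorname{sgn}(a)\mathcal S\cup\mathbb R$ is storable.*

**Lemma 4.4.** *Every storable set containing the constants lies in a maximal storable set, and the latter equals $L^0(\mathcal B)$ for some $\sigma$-algebra $\mathcal B$. In particular, $L^0(\mathcal B_v)$ is storable for every $v\in\mathcal V$.*

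Convergence in measure gives no control of heat flow, since the exceptional sets may carry almost all of the $L^1$ norm. We reduce their contribution by iterating the map $\tau u=|u-\int_Xu|$. The next two lemmas show that this preserves what is stored and brings the total mass down to a fixed size.

**Lemma 4.5.** *Let $v\in\mathcal V$, $k\ge0$, and $\epsilon>0$, and let finitely many $b_i\in L^0(\mathcal B_v)$ be given. There is $\tilde v\in\mathcal V$ such that $\||\tilde v|-\tau^k|v|\|_2<\epsilon$ and each $b_i$ is within $\|\cdot\|_0$-distance $\epsilon$ of $L^0(\mathcal B_{\tilde v})$.*

**Lemma 4.6.** *Let $0\le u\in L^2(X)$. Suppose that $\int u>100$ and that $\Omega=\{u\le3\}$ has measure at least $3/4$. Then, for some $k$, the function $y=\tau^ku$ satisfies $\int y\le100$, and on $\Omega$ we have $y\le\int y$ and $y=c+(-1)^ku$ for a constant $c$.*

The last lemma removes the sign introduced by the first absolute value.

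**Lemma 4.7.** *Let $\varphi$ be an eigenfunction of $L$ on $X$ that is nonzero on both components, and let $(u,u')\in L^2(X)$. If a heat lattice contains $|\varphi|$ and $\operatorname{sgn}(\varphi)\,(u,u')$, then some heat lattice contains $(u,u')$ or $(u,-u')$.*

*Proof of Theorem 4.1.* Let $\lambda_*$ be the least eigenvalue with $\varphi:=\pi_{\lambda_*}F\ne0$. If $\omega\neq0$ is supported just to the right of $\lambda_*/2$, then (1) is positive at $\lambda_*$ and vanishes at all larger eigenvalues. Thus $\varphi\in\mathcal V$.

By Lemmas 4.3 and 4.4, the set $\operatorname{sgn}(\varphi)K(F)\cup\mathbb R$ lies in a maximal storable set $\mathcal S=L^0(\mathcal B)$. This set contains $|\varphi|$ and $\operatorname{sgn}(\varphi)F$. By Lemma 4.7 and Proposition 2.1, it remains to prove that $L^2(\mathcal B)$ is a heat lattice. So fix $A\in\mathcal B$ of positive measure. We must show that $1_A$ is balanced and that $P_t1_A\in\mathcal S$ for $t>0$.

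Call a sequence $(v_n)$ in $\mathcal V$ *exhausting* if each member of $\mathcal S$ is a limit in measure of functions $b_n\in L^0(\mathcal B_{v_n})$. Apply Lemma 4.3 to $a_0=1+1_A$ and to longer and longer initial segments of a dense sequence in $\mathcal S$. This gives an exhausting sequence with $|v_n|\to1+1_A$ in measure.

We claim that, along a subsequence, there are integers $k_n\geq 0$ such that $y_n=\tau^{k_n}|v_n|$ satisfies $m_n:=\int y_n\le100$ and
$$
y_n-\tau y_n=2\min(y_n,m_n)-m_n\longrightarrow\alpha+\beta1_A\quad\text{in }L^1,\qquad\beta\ne0,\tag{4}
$$
for constants $\alpha$ and $\beta$. The left side is bounded in absolute value by $m_n$, so convergence in measure is enough. There are two cases.

- Suppose $\int|v_n|\le100$ infinitely often. Take $k_n=0$ and pass to a subsequence with $m_n\to m\le 100$. Fatou's lemma gives $m>1$, and (4) holds with $\beta=2(\min(2,m)-1)$.
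- Otherwise, take $k_n$ from Lemma 4.6. On sets whose measures tend to $1$, we have $\min(y_n,m_n)=c_n\pm|v_n|$ with $|c_n|\le103$. Along a subsequence, (4) holds with $\beta=\pm2$.

The nonnegative functions $y_n$ and $\tau y_n$ are bounded in $L^1$. After passing to a further subsequence, they converge weakly to finite measures $\mu$ and $\nu$, and $\mu-\nu$ has density $\alpha+\beta1_A$.

By Lemma 4.5, there is an exhausting sequence $(\tilde v_n)$ with $\||\tilde v_n|-y_n\|_2\to0$. By (3), $\mu$ gives the two components equal mass. Moreover, $P_t|\tilde v_n|$ is $\mathcal B_{\tilde v_n}$-measurable and converges pointwise to $P_t\mu$. Each $L^0(\mathcal B_{\tilde v_n})$ is storable and the sequence is exhausting, so $\mathcal S\cup\{P_t\mu\}$ is storable. Maximality gives $P_t\mu\in\mathcal S$.

The same argument applies to $\nu$. Subtracting, we find that $1_A$ is balanced and that $P_t1_A\in\mathcal S$. ∎

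## 5 Recovering the Manifold

We now identify situations in which a common quotient forces an isometry. The filter bank is assumed to be rich throughout this section.

**Theorem 5.1.** *For every $\mathcal M$ there is an open dense set $\mathcal O\subset L^2(\mathcal M)$ with the following property. If $f\in\mathcal O$, and $(\mathcal M',f')$ is any pair with $\overline Sf'=\overline Sf$, then there is a Riemannian submersion $\zeta:\mathcal M'\to\mathcal M$ with minimal fibers such that $f\circ\zeta\in\{f',f'^\dagger\}$.*

*If the dimensions agree, then $\zeta$ is a Riemannian covering. If in addition the Riemannian volumes agree, or $\mathcal M$ is simply connected, then $\zeta$ is an isometry.*

The complement of $\mathcal O$ is the preimage of a Lebesgue null set under a finite-dimensional spectral projection. No genericity is required of either metric or of $f'$. Isospectral manifolds have equal dimension and volume, so one generic signal separates $\mathcal M$ from every non-isometric manifold isospectral to it.

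On surfaces, the assumption on the signal can be removed.

**Theorem 5.2.** *Let $\mathcal M$ and $\mathcal M'$ be surfaces, let $f\in L^2(\mathcal M)$ be nonconstant, and suppose that $\overline Sf=\overline Sf'$.*

*(i) If both surfaces are diffeomorphic to $S^2$, then there is an isometry $\zeta:\mathcal M'\to\mathcal M$ with $f\circ\zeta\in\{f',f'^\dagger\}$.*

*(ii) If $\mathcal M$ has negative Euler characteristic, then $\mathcal M$ and $\mathcal M'$ are finite covers of one Riemannian orbifold, and $f$ and one of $f',f'^\dagger$ are lifts of the same function.*

On a fixed surface of genus zero, recovery is also continuous.

**Corollary 5.3.** *Let $\mathcal M$ be diffeomorphic to $S^2$, and use a rich bank of the form (2). Let $G$ be the compact group generated by the isometries of $\mathcal M$ and by $f\mapsto f^\dagger$. Then $\overline S$ induces a nonexpansive, norm-preserving homeomorphism from $L^2(\mathcal M)/G$ onto a closed subset of $\ell^2$.*

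The proofs are in Appendices G, H, and I. Theorem 5.2(i) fails both for tori and for spheres of higher dimension.

- On the flat torus $\mathbb R^2/2\pi\mathbb Z^2$, the signals $\cos5x_1$ and $\cos(3x_1+4x_2)$ have a circle of length $2\pi/5$ as a common quotient. They are not congruent, since their level sets have different numbers of components.
- On $S^d$ with $d\ge3$, consider the metrics $ds^2+\sin^2(s)\,\mathsf g_s$. Here $\mathsf g_s$ is any smooth family of metrics on $S^{d-1}$ that have the round volume form and are round for $s$ near $0$ and $\pi$. The Laplacian on functions of $s$ does not depend on this family. A signal depending only on $s$ therefore has the same coefficients for all these metrics, many of which have nonconstant curvature.

## 6 Conclusion

For generic geometric wavelets, the invariant scattering coefficients lose one sign and otherwise lose only what every spectral network loses. That loss is described by common quotients, and it reduces to isometry for all nonconstant signals on surfaces of genus zero. This settles the qualitative form of the discrimination requirement of Perlmutter et al. (2018) for these wavelets.

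Two questions remain open. We do not know whether Theorem 4.1 holds for $g(\lambda)=e^{-\lambda}$. Our proof also gives no bound on the depth or precision needed to separate two given inputs.

## A Proof of Proposition 2.1

*(a) implies (b).* Let $H$ be the space of all $a\circ\rho$ in $L^2(X)$. The functions with $a\in C(Y)$ are dense in $H$, so $H$ is preserved by $P_t$. For such $a$, the function $\pi_0(a\circ\rho)=\lim_{t\to\infty}P_t(a\circ\rho)$ is constant on fibers. Every fiber meets both components, so $a\circ\rho$ is balanced. Hence $H$ is a heat lattice.

We note for later use that continuous members of $H$ are constant on fibers. This holds for $P_tu$ with $u\in H$, because $P_t:L^2(X)\to C(X)$ is bounded. For continuous $u$ we then let $t\to0$.

*(b) is equivalent to (c).* A heat lattice is preserved by bounded functions of $L$ and by Lipschitz functions of its members. If it contains $(f,f')$, it therefore contains every channel. Conversely, under (c), the $L^2$-closure of the set of all channels is a heat lattice.

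*(b) implies (a).* Let $H$ be a heat lattice containing $(f,f')$, and put $\mathcal C=H\cap C(X)$. This space is dense in $H$, because it contains $P_tH$. Let $\rho:X\to Y$ identify the points that $\mathcal C$ does not separate. Then $Y$ is compact and metrizable, and the lattice form of the Stone–Weierstrass theorem gives $\mathcal C=\{a\circ\rho:a\in C(Y)\}$. This proves conditions 2 and 3 of Definition 1.

A nonnegative balanced function that vanishes on one component vanishes on both. Hence $\rho(\mathcal M)=\rho(\mathcal M')=Y$.

On each component, the heat kernel satisfies $-4t\log k_t(x,z)\to r(x,z)^2$ uniformly as $t\to0$ (Varadhan, 1967). For nonzero $u\ge0$ in $\mathcal C$, this gives
$$
-4t\log P_tu(x)\to r(x,\{u>0\})^2 ,
$$
with distance measured in the component of $x$. The right side thus depends only on $\rho(x)$. Letting $\{u>0\}$ shrink to a fiber, we see that
$$
d_Y(\rho(x),y):=r(x,\rho^{-1}(y))
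$$
is well defined. It equals the distance between the two fibers in either component, so it is symmetric. The displayed definition then gives the triangle inequality and shows that both restrictions of $\rho$ are submetries. By compactness, $d_Y$ induces the quotient topology. ∎

## B Proof of Lemma 4.3

Call a smooth function $w$ a *signed limit* if there are $v_n\in\mathcal V$ and signs $\sigma_n$ with $\sigma_nL^iv_n\to L^iw$ in measure for every $i\ge0$. By a diagonal argument, it is enough that the $v_n$ be signed limits themselves.

**Step 1.** *If $v\in\mathcal V$ and $w=\sum c_\lambda\pi_\lambda v$ with all $c_\lambda>0$, then $w$ is a signed limit.*

An elementary wavelet cannot take arbitrary values at nearby eigenvalues, so we reach $w$ through many layers. Let $\Lambda_v$ be the finite set of eigenvalues occurring in $v$. Choose a nonconstant polynomial $p$, with positive leading coefficient, such that $p(0)=0$ and $p(\lambda)=\log c_\lambda$ on $\Lambda_v$. Choose $R>\max\Lambda_v$ with $p,p'>0$ on $[R,\infty)$, and set
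$$
q_k(\lambda)=1+p(\lambda)/k+(\lambda/R-1)^{2k+1}.
$$
Then $q_k(0)=0$, and $q_k,q_k'>0$ on $[R,\infty)$. As $k\to\infty$, we have $q_k\to1$ in $C^1[\lambda_1/2,R]$ and $q_k(\lambda)^k\to c_\lambda$ on $\Lambda_v$.

It suffices to show that, for all large $k$, the function $q_k(L)u$ is a signed limit for every $u\in\mathcal V$. For then $q_k(L)$ preserves signed limits, and $q_k(L)^kv\to w$ in $C^\infty$.

Write $q=q_k$ and $D=s\,d/ds$. Fix a smooth $\chi$ with values in $[0,1]$ that equals $0$ on $[0,\lambda_1/2]$ and $1$ on $[\lambda_1,\infty)$. Put
$$
B=1+\chi\,(q^2-1),\qquad\omega(s)=\frac1{\log2}+\sum_{i\ge0}(DB)(2^{-i}s).
$$
The sum is locally finite, and telescoping gives $\int_{\lambda/2}^\lambda\omega\,ds/s=B(\lambda)$.

The terms with $2^{-i}s\ge R$ are positive, and those with $2^{-i}s\le\lambda_1/2$ vanish. At most $1+\log_2(2R/\lambda_1)$ terms remain, and they tend to $0$ uniformly as $k\to\infty$. So $\omega\ge1$ for all large $k$. Fix such a $k$, and let $N=\deg q$. Then $\omega(s)\asymp(1+s)^{2N}$ and $|D^l\omega|\le C_l\,\omega$ for every $l$.

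For $t>0$, define
$$
\eta_t(\lambda)^2=\int_{\lambda/2}^\lambda\omega(s)e^{-ts}\,\frac{ds}s .
$$
Differentiating gives $|D^l(\eta_t^2)|\le C_l(1+t\lambda)^l\eta_t^2$. We also have $\eta_t\le e^{-t\lambda/4}\sqrt B$. Hence
$$
|D^l\eta_t|\le C_l'(1+t\lambda)^l\eta_t\le C_l''(1+\lambda)^N,
$$
uniformly in $t$. Thus the functions $\chi\eta_t$ form a bounded family of symbols.

Applying such a family to $L$ gives a bounded family of pseudodifferential operators (Taylor, 1981, Chapter XII). By pseudolocality, $(\chi\eta_t)(L)|u|$ is bounded in $C^\infty$ on compact subsets of $\{u\ne0\}$. As $t\to0$, we have $\chi\eta_t\to q$ at every eigenvalue, including $0$. So these functions converge to $q(L)|u|$ as distributions. They therefore converge to $\operatorname{sgn}(u)\,q(L)u$ in $C^\infty$ on compact subsets of $\{u\neq0\}$.

Finally, multiply $\omega(s)e^{-ts}$ by a cutoff that is compactly supported in $(0,\infty)$ and equals $1$ on $[\lambda_1/2,n]$. This gives elementary wavelets $\eta_{t,n}\le\eta_t$ that equal $\eta_t$ on $[\lambda_1,n]$. Since $\eta_t$ decays exponentially,
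$$
\eta_{t,n}(L)|u|\to(\chi\eta_t)(L)|u|\quad\text{in }C^\infty(X)\text{ as }n\to\infty.
$$
The functions on the left lie in $\mathcal V$ for large $n$. Hence $q(L)u$ is a signed limit.

**Step 2.** The tuple $(|a_0|,\operatorname{sgn}(a_0)a_i)_i$ is unchanged when all the $a_i$ are multiplied by one sign. It also depends continuously on $(a_i)$, in measure, wherever $a_0\ne0$ almost everywhere. We may therefore assume that all the $a_i$ lie in one cone $K(v)$ and, after adding a small multiple of $v$, that $a_0$ has positive coefficients. Then $a_i=p_i(L)a_0$ for polynomials $p_i\ge0$.

By Step 1, there are $v_n\in\mathcal V$ and signs $\sigma_n$ with $\sigma_nv_n\to a_0$ and $\sigma_np_i(L)v_n\to a_i$ in measure. Hence
$$
|v_n|\to|a_0|,\qquad\operatorname{sgn}(v_n)\,p_i(L)v_n\to\operatorname{sgn}(a_0)a_i .
$$
The functions $\operatorname{sgn}(v_n)p_i(L)v_n$ lie in $\overline K(|v_n|)$ by Lemma 4.2. The final assertion follows because $\overline K(|v_n|)$ is storable and contains the constants. ∎

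## C Proof of Lemma 4.4

Storability is a condition on finite subsets, so Zorn's lemma gives a maximal storable set $\mathcal S$ containing the given one. By maximality, $\mathcal S$ is a closed convex cone.

Suppose $a\in\mathcal S$ is nonzero almost everywhere. Multiplying the storable set in Lemma 4.3 by $\operatorname{sgn}(a)$ shows that $\mathcal S\cup\mathbb R\operatorname{sgn}(a)$ is storable. So $\pm\operatorname{sgn}(a)\in\mathcal S$.

Let $\mathcal B$ consist of the sets $A$ with $\pm1_A\in\mathcal S$. This family contains $X$ and is closed under complements and monotone limits. Taking $a=1_A+1_{A'}-3/2$ shows that it is closed under intersections. It is therefore a $\sigma$-algebra, and $L^0(\mathcal B)\subset\mathcal S$ because simple functions are dense.

Conversely, if $a\in\mathcal S$, then $a-c$ is nonzero almost everywhere for all but countably many $c$. For these $c$ we have $\{a>c\}\in\mathcal B$. Hence $\mathcal S=L^0(\mathcal B)$.

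For the last assertion, start from the storable set $\overline K(|v|)$, which contains the constants by Lemma 4.2. ∎

## D Proof of Lemma 4.5

The map $\tau$ is nonexpansive on $L^2$, so by induction it suffices to treat $k=1$. Let $v_n=e_n(L)|v|$. For large $n$ this function lies in $\mathcal V$, and $|v_n|\to\tau|v|$ in $L^2$ by (3).

Let $\mathcal Z$ be the set of functions whose distance in measure from $L^0(\mathcal B_{v_n})$ tends to $0$. This set is closed in measure, and it contains every continuous function of finitely many of its members.

If $w_1,w_2\in K(|v|)$, then $w_1,w_2\in K(v_n)$ for large $n$. By Lemma 4.2, the product
$$
w_1w_2=(\operatorname{sgn}(v_n)w_1)(\operatorname{sgn}(v_n)w_2)
$$
is then $\mathcal B_{v_n}$-measurable. So $w_1w_2\in\mathcal Z$. By Lemma 4.2 again, we may let $w_2\to1$ in measure. This gives $K(|v|)\subset\mathcal Z$, and therefore $L^0(\mathcal B_v)\subset\mathcal Z$. Take $\tilde v=v_n$ with $n$ large. ∎

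## E Proof of Lemma 4.6

Put $u_i=\tau^iu$, $m_i=\int u_i$, and $b_i=\sup_\Omega u_i$. Since $\|u_{i+1}\|_2^2=\|u_i\|_2^2-m_i^2$, we have $m_i\to0$. Let $k$ be the first index with $m_k\le100$. We prove by induction that, for $i\le k$,
$$
u_i=c_i+(-1)^iu\ \text{ on }\Omega,\qquad b_i\le\tfrac34m_i .
$$
This is clear for $i=0$. Suppose it holds for some $i<k$. Then $u_{i+1}=m_i-u_i$ on $\Omega$. Since $u_i$ oscillates by at most $3$ there, $b_{i+1}\le m_i-b_i+3$. On the other hand,
$$
m_{i+1}=2\int(m_i-u_i)_+\ge\tfrac32(m_i-b_i)\ge\tfrac38m_i>36 .
$$
Therefore $b_{i+1}\le\frac23m_{i+1}+3\le\frac34m_{i+1}$. ∎

## F Proof of Lemma 4.7

Write $\varphi=(\phi,\phi')$ and $\operatorname{sgn}\varphi=(\sigma,\sigma')$, and let $H$ be the given heat lattice. Its members are balanced, so $H$ is the graph of a measure-preserving isomorphism between the $L^2$ spaces of a $\sigma$-algebra on $\mathcal M$ and a $\sigma$-algebra on $\mathcal M'$.

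Let $Q:L^2(\mathcal M)\to L^2(\mathcal M')$ be conditional expectation followed by this isomorphism. Then $Q$ is positive, $Q1=1$, and $QP_t=P_tQ$. In particular, $Q$ preserves smoothness and commutes with $L$. For $(b,b')\in H$, we also have
$$
Q(b\psi)=b'\,Q\psi\quad\text{whenever $b$ or $\psi$ is bounded.}\tag{5}
$$

**Step 1.** *The operator $\tilde Q\psi=\sigma'Q(\sigma\psi)$ commutes with heat flow.*

Let $L\psi=\lambda\psi$, and put $z=\tilde Q\psi$, which is bounded. We must show that $Lz=\lambda z$.

By (5), $\phi'z=Q(\phi\psi)$. The right side is smooth and is bounded by a multiple of $|\phi'|$. Hence $z$ is smooth outside the compact set $\Sigma=\{\phi'=0,\ \nabla\phi'=0\}$.

Let $\chi$ be smooth, equal to $0$ near $0$, and equal to $1$ on $[\delta,\infty)$. The function $a=\chi(|\phi|)\sigma\psi$ is smooth, and $(L-\lambda)a=0$ on $\{|\phi|>\delta\}$. By (5), on $\{|\phi'|>\delta\}$ we have $(L-\lambda)Qa=0$ and $Qa=\sigma'z$. Since $\sigma'$ is locally constant there and $\delta>0$ is arbitrary, $Lz=\lambda z$ on $\{\phi'\ne0\}$. By continuity, the equation holds outside $\Sigma$.

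The set $\Sigma$ is countably $(\dim\mathcal M'-2)$-rectifiable (Bär, 1997), and it is empty in dimension one. It therefore has zero capacity. So there are cutoffs $0\le\chi_n\le1$ that vanish near $\Sigma$ and tend to $1$ in $H^1$. Testing the equation against $\chi_n^2z$, and using that $z$ is bounded, gives $z\in H^1$. Testing against $\chi_n$ times a smooth function then gives $Lz=\lambda z$ on all of $\mathcal M'$.

**Step 2.** For $\psi\ge0$ we have $|\tilde Q\psi|\le Q\psi$. The operators $Q_\pm=(Q\pm\tilde Q)/2$ are thus positive, and they commute with heat flow. It follows that $Q_\pm1$ and $Q_\pm^*1$ are constant. By duality they equal the same constant $c_\pm\geq 0$, and $c_++c_-=1$.

Applying (5) to $(b,b')=(\sigma u,\sigma'u')$ gives
$$
\tilde Qu=u',\qquad Qu=\sigma'u'\,Q\sigma=u'\,\tilde Q1=(c_+-c_-)u' .
$$
Hence $Q_\pm u=\pm c_\pm u'$. Choose a sign for which $c_\pm>0$, and put $T=Q_\pm/c_\pm$. This operator is positive, with $T1=1$ and $T^*1=1$, so it is a contraction on $L^2$. Also $Tu=\pm u'$, and $\|u\|_2=\|u'\|_2$ because $(\sigma u,\sigma'u')\in H$.

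Consider
$$
H_1=\{(a,Ta):\|Ta\|_2=\|a\|_2\}=\{(a,Ta):T^*Ta=a\}.
$$
This is a closed subspace of balanced functions. It is preserved by $P_t$ and contains $1$ and $(u,\pm u')$. If $(a,Ta)\in H_1$, then $T|a|\ge|Ta|$ and $\|T|a|\|_2\le\|a\|_2=\|Ta\|_2$. So $T|a|=|Ta|$, and $H_1$ is a heat lattice. ∎

## G Proof of Theorem 5.1

Let $d=\dim\mathcal M$. Consider the functionals
$$
u\mapsto\frac{u(x)-u(y)}{r(x,y)}\quad(x\ne y),\qquad u\mapsto du(\xi)\quad(\xi\in T\mathcal M,\ |\xi|=1).
$$
None is given by a smooth density, so each is nonzero on infinitely many eigenspaces. Together they form a weak-$*$ compact subset of $C^2(\mathcal M)^*$. Hence there is $N$ such that each is nonzero on at least $2d+1$ eigenspaces with eigenvalue in $(0,N]$.

Let $E$ be the sum of all eigenspaces with eigenvalue in $(0,N]$, and put $\Phi_f=(\pi_\lambda f)_{0<\lambda\le N}$. Let $\mathcal O$ be the set of $f$ for which $\Phi_f$ is an embedding. This set is open and depends only on the projection of $f$ to $E$.

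The set of triples $(f,x,y)\in E\times\mathcal M\times\mathcal M$ with $x\ne y$ and $\Phi_f(x)=\Phi_f(y)$ is locally contained in a submanifold of codimension $2d+1$. Such a submanifold has dimension less than $\dim E$, so the projection of this set to $E$ is null. The same argument applies to pairs $(f,\xi)$ with $d\Phi_f(\xi)=0$. Thus almost every $f\in E$ lies in $\mathcal O$, and $\mathcal O$ is dense.

Now let $f\in\mathcal O$ and $\overline Sf=\overline Sf'$. Replace $f'$ by $f'^\dagger$ if necessary, and let $\rho$ be the common quotient from Theorem 4.1. The functions $(\pi_\lambda f,\pi_\lambda f')$ are constant on its fibers. So $\rho|_{\mathcal M}$ is injective, and hence is an isometry.

Put $\zeta=(\rho|_{\mathcal M})^{-1}\circ\rho|_{\mathcal M'}$. Then $f\circ\zeta=f'$, and $\zeta$ is smooth because $\Phi_f\circ\zeta=\Phi_{f'}$. Condition 2 of Definition 1 gives $L(u\circ\zeta)=(Lu)\circ\zeta$ for all smooth $u$. By Watson (1973), a map with this property is a Riemannian submersion with minimal fibers. In equal dimensions it is a covering, whose degree is the ratio of the volumes. ∎

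## H Proof of Theorem 5.2

Replace $f'$ by $f'^\dagger$ if necessary, and let $\rho:X\to Y$ be a common quotient. Let $\mathcal A$ be the algebra of smooth functions that are constant on its fibers. By condition 2 of Definition 1, $\mathcal A$ separates the fibers and is preserved by $\Delta$. It therefore contains $\langle\nabla a,\nabla b\rangle$ for all $a,b\in\mathcal A$.

**Case 1.** *There are $a,b\in\mathcal A$ whose gradients are independent somewhere.*

Their Gram determinant lies in $\mathcal A$, so it is nonzero over a neighborhood of some $y_0\in Y$. There, $(a,b)$ gives local coordinates at every point. So the fibers over this neighborhood are finite.

Let $y\ne y_0$. Choose $y_1\ne y_0$ on a shortest path from $y_0$ to $y$, close enough to $y_0$ that its fiber is finite and $d_Y(y_0,y_1)$ is less than the injectivity radius of $X$. Given $x$ over $y$, choose a nearest point $x_1$ over $y_1$, and then a point $x_0$ over $y_0$ nearest to $x_1$. Then
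$$
r(x_0,x)\ge d_Y(y_0,y)=r(x_0,x_1)+r(x_1,x).
$$
So $x$ lies at distance $d_Y(y_0,y)$ along the geodesic from $x_0$ through $x_1$. There are finitely many pairs $(x_0,x_1)$, so every fiber is finite.

A submetry with discrete fibers from a complete Riemannian manifold is a covering of Riemannian orbifolds, and it is the universal covering if the manifold is simply connected (Lange, 2020, Theorems 1.2 and 2.8). This gives (ii). If both surfaces are spheres, uniqueness of the universal covering gives an isometry $\zeta$ with $\rho\circ\zeta=\rho|_{\mathcal M'}$, which proves (i).

**Case 2.** *We have $da\wedge db=0$ for all $a,b\in\mathcal A$.*

Since $f$ is nonconstant, $\mathcal A$ contains an eigenfunction $\phi$ with eigenvalue $\lambda>0$. It is nonzero on both components, and
$$
d\phi\wedge d|\nabla\phi|^2=0.\tag{6}
$$
Equivalently, $\nabla\phi$ is an eigenvector of $\operatorname{Hess}\phi$ wherever it is nonzero.

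*Critical points.* We examine (6) in normal coordinates at a critical point. If $\phi$ vanished there, then by unique continuation its leading Taylor term would be a harmonic polynomial, which after a rotation is a multiple of $\operatorname{Re}z^n$ with $n\ge2$. This contradicts (6), because $d\operatorname{Re}z^n\wedge d|z|^{2n-2}\not\equiv0$.

So the eigenvalues $\alpha,\beta$ of the Hessian have nonzero sum. The quadratic terms of (6) give $\alpha\beta(\alpha-\beta)=0$. Call the point a *pole* if $\alpha=\beta$. Poles are nondegenerate extrema, and at all other critical points the Hessian has rank one. Poles are characterized by the equations
$$
|\nabla\phi|^2=0,\qquad\Delta|\nabla\phi|^2=(\Delta\phi)^2 .
$$
They therefore form a finite set that is a union of fibers.

*The gradient line field.* Near a critical point of rank one, let $E_1,E_2$ be smooth orthonormal eigenfields of the Hessian, with $E_1$ belonging to the nonzero eigenvalue. By (6), $(E_1\phi)(E_2\phi)=0$. The function $E_1\phi$ has nonzero differential, so $E_2\phi$ vanishes identically near the point. Hence the span of $\nabla\phi$ extends to a smooth line field $\ell$ away from the poles.

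By (6) and the density of regular points, the integral curves of $\ell$ are geodesics. Near a pole, gradient lines end at the pole, so $\ell$ is radial and has index one. By the Poincaré–Hopf theorem for line fields, the Euler characteristic of each component equals its number of poles. So Case 2 does not occur in (ii), and in (i) each component has exactly two poles.

*Rotational symmetry.* Let $p,q$ be the poles of $\mathcal M$, and put $R=r(p,q)$. Every geodesic from $p$ is tangent to $\ell$ whenever it is not at a pole. For $a\in\mathcal A$, the gradient $\nabla a$ lies in $\ell$, and by continuity it vanishes at the poles. Gauss's lemma now shows that
$$
c(s):=\rho(\exp_p s\theta)
$$
does not depend on the unit vector $\theta$.

Some geodesic from $p$ reaches $q$ at time $R$. So all of them are at poles at that time, and by continuity in $\theta$ they are all at $q$. Thus the cut locus of $p$ is $\{q\}$. On $\mathcal M\setminus\{p,q\}$, the metric is
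$$
ds^2+J(s,\theta)^2d\theta^2,\qquad0<s<R,
$$
and the distances to $p$ and $q$ are $s$ and $R-s$.

*Comparison of the two surfaces.* Let $y_0=\rho(p)$. Since $\rho|_{\mathcal M}$ is a submetry, every $y\in Y$ equals $c(d_Y(y_0,y))$. So points of $Y$ are determined by their distance from $y_0$. Moreover,
$$
d_Y(y_0,c(s))=\begin{cases}s,&\rho(q)\ne y_0,\\ \min(s,R-s),&\rho(q)=y_0.\end{cases}
$$

Choose a pole $p'\in\mathcal M'$ over $y_0$, and define $q',R',c',J'$ in the same way. The poles form a union of fibers, and each fiber meets both components. Hence $\rho(q)=y_0$ if and only if $\rho(q')=y_0$. Comparing the largest distance from $y_0$ gives $R=R'$, and then $c=c'$ on $[0,R]$.

So $\phi$ is the same function of $s$ on both surfaces. It satisfies
$$
\partial_s^2\phi+(\partial_s\log J)\,\partial_s\phi=-\lambda\phi,
$$
and the same equation holds with $J'$. Since $\partial_s\phi\ne0$ on a dense set, and $J/s$ and $J'/s$ tend to $1$ as $s\to0$, the functions $J$ and $J'$ are equal and independent of $\theta$. Matching polar coordinates gives an isometry $\zeta:\mathcal M'\to\mathcal M$ with $\rho\circ\zeta=\rho|_{\mathcal M'}$. ∎

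## I Proof of Corollary 5.3

Since $\sum_jh_j^2=1$ on $(0,\infty)$, we have
$$
\|u\|_2^2=\bar u^2+\sum_j\|h_j(L)u\|_2^2 .\tag{7}
$$
Iterating this identity shows that $\overline S$ is nonexpansive, as in Mallat (2012).

Let $I_m$ be the sum of $\|U_{j_m}\cdots U_{j_1}f\|_2^2$ over all paths of length $m$. By (7), $I_m-I_{m+1}$ is the sum of the squared coefficients of order $m$, and it tends to $0$. Suppose first that $f\in H^1$. Absolute values do not increase Dirichlet energy, so the total Dirichlet energy of each layer is at most $\|\nabla f\|_2^2$.

Compactness of the embedding $H^1\subset L^2$ gives $\|u\|_2^2\le\epsilon\|\nabla u\|_2^2+C_\epsilon\|u\|_1^2$. Summing over a layer, we get
$$
I_m\le\epsilon\|\nabla f\|_2^2+C_\epsilon(I_m-I_{m+1}),\qquad m\ge1 .
$$
Hence $I_m\to0$ and $\|\overline Sf\|=\|f\|_2$. By density, this equality holds for all $f\in L^2$.

Now suppose that $\overline Sf_n$ converges in $\ell^2$. Then $(f_n)$ is bounded. Applying norm preservation to each $U_jf_n$, we see that the paths starting with some $j\le-N$ contribute
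$$
\big\langle(1-g(2^{-N}L)^2)f_n,f_n\big\rangle
$$
to $\|\overline Sf_n\|^2$. This tends to $0$ as $N\to\infty$, uniformly in $n$. Since $g$ vanishes at infinity, the high-frequency tails of the $f_n$ are uniformly small. So $(f_n)$ is precompact.

Thus $\overline S$ is continuous and proper, and hence is a closed map. Its fibers are the $G$-orbits, by Theorem 5.2(i) when one of the signals is nonconstant, and by the empty path when both are constant. It therefore induces the stated homeomorphism. ∎
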